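# Measuring the error of a diagonal estimate: polylogarithmic algorithms and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix $A\in\mathbb R^{n\times n}$ is available only through products $Av$, and a fixed vector $d$ is offered as an estimate of its diagonal. We ask how many products are needed to find out, with constant success probability, how wrong $d$ is. Let $\rho$ be the largest 2-norm of the off-diagonal part of a row. Producing an estimate with 2-norm error at most $\rho$ takes $\Omega(n)$ products in the worst case. We prove that $O(\log^5 n/\varepsilon^2)$ non-adaptive products nevertheless determine the 2-norm of the error to within $\varepsilon\rho$. They do so simultaneously for every convex, permutation-invariant, 1-Lipschitz function of the error. If it is known that $\rho\le1$, then $O(\varepsilon^{-2}\log(2+n\varepsilon^2)+\log n\log\log n)$ adaptive products give the 2-norm to within 25% plus $\varepsilon$. For general matrices and small $\varepsilon$, the first term, capped at $n$, is necessary. Measuring the 2-norm to within $\varepsilon$ times the off-diagonal Frobenius norm takes $\Theta(\min\{n,1/\varepsilon\})$ products. For positive semi-definite $A$, measuring it to within $\varepsilon\|\mathrm{diag}(A)\|_2$ takes $O(\log^7 n/\varepsilon)$ products.

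## 1 Introduction

The diagonal of an implicit matrix is needed in electronic structure calculations, uncertainty quantification and second-order optimisation. It may be approximated by random queries, by deterministic probing [5], by low-rank approximation, or from a cheaper model of the matrix. Whatever the source of the approximation, its user would like to know its error.

Baston and Nakatsukasa [4] proved query bounds for the stochastic estimator of Bekas, Kokiopoulou and Saad [5]. The first of their closing questions is how to ascertain the actual error of an estimate when the row norms and spectrum of the matrix are unknown. For an unbiased Monte Carlo estimator, the sample variance is a guide. It says nothing about a biased or deterministic estimate. We treat the question for an arbitrary estimate.

### The plug-in approach

Write $A_d$ for the diagonal of $A$, and $x=A_d-d$ for the error of a candidate $d$. Put
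$$\rho_i^2=\sum_{j\ne i}A_{ij}^2,\qquad \rho=\max_i\rho_i,\qquad \nu^2=\sum_i\rho_i^2=\|A\|_F^2-\|A_d\|_2^2 .$$
With $s$ queries, the stochastic estimator finds each $x_i$ to within about $\rho_i/\sqrt s$. Taking the norm of the result gives $\|x\|_2$ to within about $\nu/\sqrt s$, which can be as large as $\rho\sqrt{n/s}$. No algorithm finds the vector $x$ substantially more accurately in the worst case (Lemma 4). Reading a few entries exactly does not solve the problem either, since the error may sit in the unread entries.

### Random principal submatrices

Restrict the queries to a random set containing each index with probability $p$. A diagonal entry then survives with probability $p$, and an off-diagonal entry with probability $p^2$. We see fewer entries of $x$, but the variance of each estimate falls in the same proportion. Combining all the rates $p=1,\frac12,\frac14,\dots$ replaces the factor $\sqrt n$ above by a power of $\log n$.

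### Contributions

Our main result, Theorem 1, shows that the norm of the whole error vector can be found as accurately as the stochastic estimator finds one entry of it in the worst row, up to logarithms. The same non-adaptive queries give every convex, permutation-invariant, 1-Lipschitz function of the error. Nothing is assumed about $A$. At accuracy $\rho$, measuring an error therefore costs polylogarithmically many queries, while correcting it costs $\Omega(n)$.

We then give sharper results for the 2-norm. When a bound on $\rho$ is known and 25% relative slack is allowed, we determine the query complexity for general matrices up to a constant factor and an additive $O(\log n\log\log n)$. At accuracy $\varepsilon\nu$ we determine it up to a constant factor. For positive semi-definite matrices, we measure the error to within $\varepsilon\|A_d\|_2$ with $O(\log^7n/\varepsilon)$ queries. For comparison, the worst-case bound given in [4] for reaching that error with Diag++ is of order $\sqrt{n\log n}/\varepsilon$.

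### Outline of this work

Sections 2 and 3 contain background and definitions, and Section 4 tabulates the results. Section 5 proves the main theorem. Sections 6 and 7 concern the 2-norm, and Section 8 concerns positive semi-definite matrices. The lower bounds are in Section 9, and Section 10 concludes.

## 2 Preliminaries

### 2.1 Notation

A query is one product $Av$, computed in exact arithmetic. One query gives a product with $A-\mathrm{diag}(d)$, or with any of its principal submatrices. Querying the coordinate vector $e_i$ reveals $x_i$ exactly, and we call this *reading* $x_i$.

The non-increasing rearrangement of $z$ is $z^\downarrow$, and $a_+=\max\{a,0\}$. The sum of the $k$ largest entries of $z$ is
$$T_k(z)=\min_{\theta\in\mathbb R}\Big(k\theta+\sum_i(z_i-\theta)_+\Big),\tag{1}$$
and the minimum is attained at $\theta=z^\downarrow_k$. We write $\odot$ for the entrywise product and set $\Lambda=\lceil\log_2(100n)\rceil$. The letters $c$ and $C$ denote positive absolute constants.

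### 2.2 Previous work

Baston and Nakatsukasa [4] showed that $O(\log(n/\delta)/\varepsilon^2)$ queries give a diagonal estimate with error at most $\varepsilon\nu$, with probability $1-\delta$. Dharangutte and Musco [9] removed the dependence on $n$, and Amsel et al. [1] proved that the order $1/\varepsilon^2$ is optimal. Further bounds and estimators appear in [11, 14], and [10] is a recent survey. Han, Li and Zhu [15] choose the parameters of an estimator adaptively to meet a tolerance. These works control the error of their own estimates. For an arbitrary $d$, we know of no earlier guarantee beyond the plug-in one.

Our tools have several sources:

- Subsampling at geometric rates was used for data streams by Indyk and Woodruff [17], and for symmetric norms by Błasiok et al. [6].
- Our telescoping sum is a relative of the recursive sketches of Braverman and Ostrovsky [7] and of multilevel Monte Carlo [12].
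- Section 6 uses precision sampling with exponential weights [2, 3], and repeated elimination as in distilled sensing [16].
- Section 8 uses the deflation step of Hutch++ [18] and Diag++ [4].

The ability to restrict the queries matters. If one only observes $x$ plus independent Gaussian noise, then $\|x\|_1$ can be estimated only logarithmically better than by the plug-in rule [8].

### 2.3 The Gaussian estimator on a submatrix

Fix an index set $S$. Query $m\ge3$ vectors $v_1,\dots,v_m$ whose entries are independent standard Gaussians on $S$ and zero elsewhere. For $i\in S$, let $u_i,b_i\in\mathbb R^m$ collect the $i$th entries of the vectors $v_k$ and $(A-\mathrm{diag}(d))v_k$ respectively. Define
$$G_i=\frac{u_i^Tb_i}{\|u_i\|_2^2},\qquad H_i=\frac{\|b_i-G_iu_i\|_2}{\sqrt{m-1}\,\|u_i\|_2},\qquad \rho_i(S)^2=\sum_{j\in S\setminus\{i\}}A_{ij}^2 .$$
Here $G_i$ is the Gaussian diagonal estimator analysed in [4], and $H_i$ is its usual regression standard error. We call this procedure *probing $S$ with $m$ queries*.

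**Lemma 1.** *For $i\in S$ and $0\le t\le\sqrt{m-1}$,*
$$\mathbb E(G_i-x_i)^2=\mathbb EH_i^2=\frac{\rho_i(S)^2}{m-2},\qquad \Pr\big(|G_i-x_i|>tH_i\big)\le2^{-t^2/2}.$$

*Proof.* We have $b_i=x_iu_i+\rho_i(S)g$, where $g$ is standard Gaussian and independent of $u_i$. Resolving $g$ along $u_i$ and orthogonally to it gives
$$G_i-x_i=\rho_i(S)\frac{\xi}{\chi_m},\qquad H_i=\rho_i(S)\frac{\chi_{m-1}}{\sqrt{m-1}\,\chi_m},\tag{2}$$
where $\xi\sim N(0,1)$ and the two chi variables are independent. The moments follow from $\mathbb E\chi_m^{-2}=1/(m-2)$. Since $\Pr(|\xi|>a)\le e^{-a^2/2}$, the probability is at most
$$\mathbb E\exp\Big(-\frac{t^2\chi_{m-1}^2}{2(m-1)}\Big)=\Big(1+\frac{t^2}{m-1}\Big)^{-(m-1)/2}\le2^{-t^2/2}.\qquad\square$$

Two questions guide the rest of the paper.

1. Which properties of the error can be found without finding the error itself?
2. How does their cost depend on the dimension and on the accuracy requested?

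## 3 Definitions

**Definition 1.** A function $F:\mathbb R^n\to\mathbb R$ is **admissible** if it is convex, invariant under permutations of the coordinates, and 1-Lipschitz in the 2-norm. We set
$$\mathrm{dist}(y,z)=\sup_{F\text{ admissible}}|F(y)-F(z)| .$$

Examples are $\|z\|_p$ for $2\le p\le\infty$, the scaled norm $\|z\|_1/\sqrt n$, and $T_k(z)/\sqrt k$. Every permutation-invariant norm is admissible after scaling.

**Definition 2.** Let $\gamma$ be one of $\rho$, $\nu$ and $\|A_d\|_2$. An algorithm is a **universal $(\varepsilon,\delta)$-approximator at scale $\gamma$** if, for every $A$ and $d$, it returns a vector $y$ with
$$\Pr\big(\mathrm{dist}(y,x)\le\varepsilon\gamma\big)\ge1-\delta .$$
It is a **2-norm $(\varepsilon,\delta)$-approximator at scale $\gamma$** if it returns a number $Y$ with $\Pr\big(|Y-\|x\|_2|\le\varepsilon\gamma\big)\ge1-\delta$.

A universal approximator gives a 2-norm approximator through $Y=\|y\|_2$. The candidate $d$ must not depend on the algorithm's random choices. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/3$.

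It suffices to prove upper bounds for $\delta=1/10$ and then make $O(\log(1/\delta))$ independent runs. For numbers, return the median. For vectors, return the output whose median distance to all the outputs is least, as in [9, Section 4.1]. If more than half of the outputs lie within $r$ of $x$, the triangle inequality places the selected one within $3r$.

## 4 Comparing the Query Bounds

Table 1 collects the results. In every row, $n$ queries also suffice.

**Table 1.** *Orders of the number of queries, for success probability $2/3$, large $n$, and $\varepsilon$ below a small constant.*

| Matrices | Quantity | Accuracy | Sufficient | Necessary |
|---|---|---|---|---|
| all | all admissible $F(x)$ | $\varepsilon\rho$ | $\varepsilon^{-2}\log^5n$ | $\min\{n,\varepsilon^{-2}\log(2+n\varepsilon^2)\}$ |
| $\rho\le1$ | $\Vert x\Vert_2$ | $\frac14\Vert x\Vert_2+\varepsilon$ | $\varepsilon^{-2}\log(2+n\varepsilon^2)+\log n\log\log n$ | $\min\{n,\varepsilon^{-2}\log(2+n\varepsilon^2)\}$ |
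| all | $\Vert x\Vert_2$ | $\varepsilon\nu$ | $\varepsilon^{-1}$ | $\min\{n,\varepsilon^{-1}\}$ |
| $A\succeq0$ | all admissible $F(x)$ | $\varepsilon\Vert A_d\Vert_2$ | $\varepsilon^{-1}\log^7n$ | $\min\{n,\varepsilon^{-1}\}$ |

## 5 The universal estimator

The algorithm estimates the sum in (1) for every $\theta$. It starts from lower confidence bounds for all entries and refines them on smaller and smaller samples.

**Algorithm 1.** *Input:* the oracle, the candidate $d$, and an integer $m\ge2\Lambda+1$. Set $t=\sqrt{2\Lambda}$.

1. Let $S_0=\{1,\dots,n\}$. Form $S_{\ell+1}$ by keeping each member of $S_\ell$ independently with probability $1/2$.
2. For $0\le\ell<\Lambda$, probe $S_\ell$ with $m$ fresh queries, obtaining $G_i^\ell$ and $H_i^\ell$. For $i\in S_\ell$, set $L_i^\ell=\max_{r\le\ell}(G_i^r-tH_i^r)$.
3. For $1\le i,k\le n$, define
$$\varphi_i(\theta)=(L_i^0-\theta)_++\sum_{1\le\ell<\Lambda:\ i\in S_\ell}2^\ell\Big((L_i^\ell-\theta)_+-(L_i^{\ell-1}-\theta)_+\Big),$$
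$$\widehat T_k^+=\min_\theta\Big(k\theta+\sum_i\varphi_i(\theta)\Big).$$
Define $\widehat T_k^-$ in the same way, with $-G_i^\ell$ in place of $G_i^\ell$.
4. Return a minimiser $y$ of
$$\Psi(z)^2=\sum_\pm\ \sum_{j=0}^{\lceil\log_2n\rceil}2^{-j}\max_{k\le\min\{2^j,n\}}\big(T_k(\pm z)-\widehat T_k^\pm\big)^2 .$$

Step 3 minimises a piecewise linear function with slope $k-n\le0$ on the far left and slope $k$ on the far right, so the minimum exists. Step 4 is a convex problem once $z$ is restricted to non-increasing vectors.

**Theorem 1.** *With $m=\lceil C\Lambda^4/\varepsilon^2\rceil$, Algorithm 1 is a universal $(\varepsilon,1/10)$-approximator at scale $\rho$. Hence*
$$s=O\Big(\frac{\log^5n\,\log(1/\delta)}{\varepsilon^2}\Big)$$
*non-adaptive queries suffice for a universal $(\varepsilon,\delta)$-approximator at scale $\rho$. The value of $\rho$ need not be known.*

We first record a standard chaining estimate.

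**Lemma 2.** *Let $\Delta_1,\dots,\Delta_N$ be continuous non-increasing functions, with $\Delta_i(\theta)=w_i$ for all sufficiently negative $\theta$ and $\Delta_i(\theta)=0$ for all sufficiently large $\theta$. For independent Rademacher variables $\eta_i$,*
$$\mathbb E\sup_\theta\Big(\sum_i\eta_i\Delta_i(\theta)\Big)^2\le81\|w\|_2^2 .$$

*Proof.* Scale so that $\|w\|_2=1$, and let $r(\theta)=\sum_iw_i\Delta_i(\theta)$, which ranges over $[0,1]$. Monotonicity gives $\|\Delta(\theta)-\Delta(\theta')\|_2^2\le|r(\theta)-r(\theta')|$. The Rademacher sum is therefore a continuous function of $r$ that vanishes at $r=0$.

Its increment over a dyadic interval of length $2^{-j}$ has fourth moment at most $3\cdot4^{-j}$. The largest of these $2^j$ increments thus has $L^4$ norm at most $(3\cdot2^{-j})^{1/4}$. Each interval $[0,r]$ decomposes into dyadic intervals, at most one of each length. Finally, $\sum_{j\ge0}(3\cdot2^{-j})^{1/4}<9$. $\square$

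*Proof of Theorem 1.*

**Step 1: Telescoping.** Let $\mathcal G$ be the event that $S_\Lambda$ is empty and that $|G_i^\ell-x_i|\le tH_i^\ell$ for all $\ell<\Lambda$ and $i\in S_\ell$. Since $\sum_\ell\mathbb E|S_\ell|\le2n$, Lemma 1 gives $\Pr(\mathcal G^c)\le3n2^{-\Lambda}\le0.03$.

For $i\in S_\ell$, let $\eta_i^\ell=1$ if $i\in S_{\ell+1}$, and $\eta_i^\ell=-1$ otherwise. Put
$$\Delta_i^\ell(\theta)=(x_i-\theta)_+-\big(\min\{L_i^\ell,x_i\}-\theta\big)_+ .$$
On $\mathcal G$ we have $L_i^\ell\le x_i$. Collecting the coefficient of each $\Delta_i^\ell$ in $\varphi_i$, and using $S_\Lambda=\emptyset$, gives
$$\varphi_i(\theta)-(x_i-\theta)_+=\sum_{0\le\ell<\Lambda:\ i\in S_\ell}2^\ell\eta_i^\ell\Delta_i^\ell(\theta).\tag{3}$$

Let $I_j$ index the $\min\{2^j,n\}$ largest entries of $x$, and define
$$X_j=\sum_{\ell<\Lambda}2^\ell\sup_\theta\Big|\sum_{i\in I_j\cap S_\ell}\eta_i^\ell\Delta_i^\ell(\theta)\Big| .$$
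Given the sets and probes up to level $\ell$, the functions $\Delta_i^\ell$ are fixed and the $\eta_i^\ell$ are independent signs. Lemma 2 therefore applies, regardless of any dependence between the estimates. The heights are
$$w_i^\ell=(x_i-L_i^\ell)_+\le|G_i^\ell-x_i|+tH_i^\ell .$$
Two distinct indices both lie in $S_\ell$ with probability $4^{-\ell}$. Lemma 1 thus gives
$$\mathbb E\big[1_{i\in S_\ell}(w_i^\ell)^2\big]\le\frac{(1+t)^2\,4^{-\ell}\rho^2}{m-2}.$$
After taking square roots, the factor $4^{-\ell}$ cancels the weight $2^\ell$ in $X_j$. Summing over the levels,
$$(\mathbb EX_j^2)^{1/2}\le\frac{9\Lambda(1+t)\,2^{j/2}\rho}{\sqrt{m-2}}.\tag{4}$$

**Step 2: Sums of the largest entries.** We claim that on $\mathcal G$,
$$|\widehat T_k^+-T_k(x)|\le X_j\qquad\text{for all }k\le|I_j|.$$
The bounds $L_i^\ell$ are non-decreasing in $\ell$, so every $\varphi_i$ is non-negative. By (3) and (1), for every $\theta$,
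$$k\theta+\sum_i\varphi_i(\theta)\ge k\theta+\sum_{i\in I_j}(x_i-\theta)_+-X_j\ge T_k(x)-X_j .$$
For the other direction take $\theta=x_k^\downarrow$. If $i\notin I_j$, then $L_i^\ell\le x_i\le\theta$, so $\varphi_i(\theta)=0$. Equation (3) now gives $\widehat T_k^+\le T_k(x)+X_j$, which proves the claim.

The same argument applies to $-x$. There are at most $\Lambda$ values of $j$. By (4) and Markov's inequality, with probability at least $0.9$,
$$\Psi(x)^2\le C\Lambda^4\rho^2/m.\tag{5}$$

**Step 3: Admissible functions.** Let $F$ be admissible, and let $a$ be a subgradient of $F$ at $y$, so that $\|a\|_2\le1$. Let $x'$ be the permutation of $x$ that is ordered like $a$. Then
$$F(y)-F(x)=F(y)-F(x')\le a^T(y-x')\le(a^\downarrow)^T(y^\downarrow-x^\downarrow).$$
The roles of $x$ and $y$ can be exchanged. It therefore suffices to bound $|a^T(y^\downarrow-x^\downarrow)|$ for non-increasing $a$ with $\|a\|_2\le1$.

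Let $a^\pm$ be the non-increasing rearrangement of the positive part of $\pm a$, and set $a^\pm_{n+1}=0$. Summation by parts gives
$$a^Tz^\downarrow=\sum_\pm\sum_{k=1}^n(a_k^\pm-a_{k+1}^\pm)\,T_k(\pm z).$$
Group the indices into blocks $2^{j-1}<k\le2^j$, and let $k_j$ be the first index of block $j$. The coefficients in block $j$ are non-negative and sum to at most $a^\pm_{k_j}$. Comparing $a^\pm_{k_j}$ with the entries of the preceding block shows that $\sum_j2^j(a^\pm_{k_j})^2\le4\|a^\pm\|_2^2$. Since $\|a^+\|_2^2+\|a^-\|_2^2\le1$, the Cauchy–Schwarz and triangle inequalities yield
$$\mathrm{dist}(y,x)\le2\big(\Psi(y)+\Psi(x)\big)\le4\Psi(x).$$
Together with (5), this proves the accuracy claim. The algorithm makes $\Lambda m$ queries, none of which depends on an earlier answer. $\square$

### Implications

One run gives $\|x\|_2$ and $\|x\|_\infty$ to within $\varepsilon\rho$, and $\|x\|_1$ to within $\varepsilon\rho\sqrt n$. It also gives the sum of the $k$ largest errors to within $\varepsilon\rho\sqrt k$, for every $k$. Taking $d=0$ gives these quantities for the diagonal itself.

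Since $\rho\le\|A\|_2$, we obtain $\|A_d\|_2$ to within $\varepsilon\|A\|_2$, although it may be as large as $\sqrt n\,\|A\|_2$. The queries do not involve $d$, so they can be stored and used for candidates supplied later.

## 6 An adaptive estimator for the 2-norm

To accept or reject a candidate, it is usually enough to know its error up to a modest factor. Adaptivity then removes almost all of the logarithms.

**Theorem 2.** *Suppose that $\rho\le1$. There is an adaptive algorithm which makes*
$$O\Big(\Big(\frac{\log(2+n\varepsilon^2)}{\varepsilon^2}+\log n\log\log n\Big)\log\frac1\delta\Big)$$
*queries and returns $Y$ satisfying $|Y-\|x\|_2|\le\frac14\|x\|_2+\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Draw independent standard exponential variables $E_i$, and let $M=\max_i|x_i|/\sqrt{E_i}$. If $x\ne0$, then $\|x\|_2^2/M^2$ is standard exponential. We construct a *trial* which, with probability at least $0.99$, returns $M'$ with
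$$0.99M-\varepsilon\le M'\le M.\tag{6}$$
The exponential law then shows that $\sqrt{\ln2}\,M'$ exceeds $\frac54\|x\|_2$ with probability less than $0.37$. It falls below $\frac34\|x\|_2-\varepsilon$ with probability less than $0.32$. The median of $O(\log(1/\delta))$ independent trials, multiplied by $\sqrt{\ln 2}$, is therefore the required $Y$.

Let $K$ be a large absolute constant. When $x\ne0$, let $i$ be the index attaining $M$. Given $i$ and $M$, the other variables are $E_j=x_j^2/M^2+E_j'$, where the $E_j'$ are independent standard exponentials. In particular,
$$\Pr(E_j\le z\mid i,M)\le z\qquad(j\ne i).\tag{7}$$

**Step 1: A crude value.** Let $D=\mathrm{diag}(E_1,\dots,E_n)$. The matrix $D^{1/2}AD^{-1/2}$ has the same diagonal as $A$. Probe all of its indices with $m-1=t^2=2\lceil\log_2(Kn)\rceil$, and set
$$M_0=\max_j\frac{|G_j|-tH_j}{\sqrt{E_j}}.$$
Except with probability $1/K$, all $n$ confidence intervals are valid. In that case $M-2tH_i/\sqrt{E_i}\le M_0\le M$.

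The squared off-diagonal norm of row $i$ is $E_i\sum_{j\ne i}A_{ij}^2/E_j$. By (7), all the $E_j$ with $j\neq i$ exceed $1/(Kn)$ except with probability $1/K$, and $\mathbb E\min\{Kn,1/E_j\}\le1+\ln(Kn)$. Apply Markov's inequality first to this row sum and then to $H_i^2$. Except with total probability $4/K$,
$$M-R\le M_0\le M,\qquad R=3K\sqrt{1+\ln(Kn)} .$$

The trial will return the largest of $0$, $M_0$ and some values $|x_j|/\sqrt{E_j}$ that it has read exactly. This already gives (6) if $M<\varepsilon$, which includes the case $x=0$, or if $M>100R$.

**Step 2: Elimination.** For each threshold $\tau=\varepsilon,2\varepsilon,4\varepsilon,\dots$ not exceeding $100R$, run the following search.

1. Set $m=\lceil K(1+\tau^{-2})\rceil$ and $q=\lceil\log_2(2+n/m)\rceil$. Assign the indices independently and uniformly to $K$ groups, and let $S_0=\{1,\dots,n\}$.
2. For $0\le\ell<q$, probe the intersection of $S_\ell$ with each group separately, using $m$ queries for each. Put
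$$S_{\ell+1}=\Big\{j\in S_\ell:\ E_j\le2^{-\ell}\ \text{ or }\ |G_j|-2H_j\ge\tfrac12\tau\sqrt{E_j}\Big\}.$$
3. If $|S_q|\le3Km$, read $x_j$ for every $j\in S_q$.

Suppose that $\varepsilon\le M\le100R$, and consider the threshold with $\tau\le M<2\tau$. We show that this search is likely to read $x_i$, which gives $M'=M$.

Call $j\ne i$ a *rival* if $|x_j|\ge\frac12\tau\sqrt{E_j}$. A rival has $E_j\le16x_j^2/M^2$. By (7), the expected number of rivals is at most $16\,\mathbb E[\|x\|_2^2/M^2]=16$. So, except with probability $32/K$, there are at most $K$ rivals and none is in the group of $i$.

A non-rival $j\neq i$ passes the second test only if $|G_j-x_j|>2H_j$. By Lemma 1, this has conditional probability at most $1/4$ at each level. By (7), the first test protects $j$ for at least $a$ levels with probability at most $2^{1-a}$. Hence
$$\Pr(j\in S_\ell\text{ and }j\text{ is not a rival}\mid i,M)\le\sum_{a=0}^\ell2^{1-a}4^{a-\ell}\le4\cdot2^{-\ell}.\tag{8}$$
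The expected number of non-rivals in $S_q$ is therefore at most $4m$. Except with a further probability $4/K$, the set $S_q$ is small enough to be read.

The index $i$ is dropped at level $\ell$ only if $2^{-\ell}<E_i$ and $|G_i-x_i|+2H_i>\frac12\tau\sqrt{E_i}$. When its group has no rival, the noise in its row comes only from surviving non-rivals. By Lemma 1, Markov's inequality, (8) and $\rho\le1$, the probability that the group has no rival and $i$ is dropped is at most
$$\sum_{\ell:\ 2^{-\ell}<E_i}\frac{36\cdot4\cdot2^{-\ell}}{(m-2)\tau^2E_i}\le\frac{288}{K}.$$
The failure probabilities total at most $328/K$, so (6) holds for large $K$.

**Step 3: Counting queries.** Step 1 costs $O(\log n)$. A threshold $\tau\le1$ costs $O(\tau^{-2}\log(2+n\tau^2))$, and these costs sum to $O(\varepsilon^{-2}\log(2+n\varepsilon^2))$. There are $O(\log\log n)$ thresholds above $1$, each costing $O(\log n)$. $\square$

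## 7 The Frobenius scale

The normwise bounds of [4, 9] are stated at scale $\nu$, where estimation costs $\Theta(1/\varepsilon^2)$ queries for large $n$ [1]. Measuring the error costs only the square root of this.

**Theorem 3.** *There is a 2-norm $(\varepsilon,\delta)$-approximator at scale $\nu$ which makes $O(\log(1/\delta)/\varepsilon)$ queries in two rounds.*

*Proof.*

**Step 1: A pilot estimate.** Probe all indices with $m\ge12$ queries. If $\nu=0$, then $H=0$ and $G=x$, and we return $\|G\|_2$. Otherwise put $\sigma_i=\rho_i/\sqrt m$ and $\sigma=\nu/\sqrt m$. Let $\zeta_i=(G_i-x_i)/H_i$, with $\zeta_i=0$ when $\rho_i=0$.

By (2), whenever $\rho_i>0$, the variables $\zeta_i$, $(G_i-x_i)/\sigma_i$, $H_i/\sigma_i$ and $\sigma_i/H_i$ have fourth moments bounded by an absolute constant. Jensen's inequality gives
$$\frac{\sigma^2}{\|H\|_2^2}\le\sum_{i:\,\rho_i>0}\frac{\sigma_i^2}{\sigma^2}\cdot\frac{\sigma_i^2}{H_i^2}.$$
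Markov's inequality now provides an absolute constant $K\ge1$ such that, with probability at least $0.95$,
$$\sigma^2/K\le\|H\|_2^2\le K\sigma^2,\qquad\|G-x\|_2^2\le K\sigma^2,$$
$$\sum_ix_i^2(1+\zeta_i^2)\le K\|x\|_2^2,\qquad\sum_i\zeta_i^2(x_i+G_i)^2\le K(\|x\|_2^2+\sigma^2).$$
Condition on a pilot with these properties.

**Step 2: Importance sampling.** Let $\omega_i\ge0$ be known weights, and suppose that $a_i=0$ whenever $\omega_i=0$. Sampling $m$ indices in proportion to $\omega_i$ gives an unbiased estimate of $\sum_ia_i$, with variance at most
$$\frac1m\Big(\sum_i\omega_i\Big)\Big(\sum_{i:\,\omega_i>0}\frac{a_i^2}{\omega_i}\Big).$$
Below, each sampled $a_i$ is obtained by reading $x_i$.

If $\|G\|_2\le2K\|H\|_2$, use $a_i=x_i^2$ and $\omega_i=G_i^2+H_i^2$. Then $\sum_i\omega_i\le C\sigma^2$. The Cauchy–Schwarz inequality gives $x_i^2\le(1+\zeta_i^2)\omega_i$, so $\sum_ia_i^2/\omega_i\le K\|x\|_2^2$.

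Otherwise $\|G\|_2>2\sqrt K\sigma$, and so $\|x\|_2\ge\sigma$. Use $a_i=x_i^2-G_i^2$ and $\omega_i=H_i^2$, and add $\|G\|_2^2$ to the estimate. Here $a_i^2/\omega_i=\zeta_i^2(x_i+G_i)^2$, and these terms sum to at most $2K\|x\|_2^2$.

In both cases we obtain an unbiased estimate $Q$ of $\|x\|_2^2$ with variance at most $C\sigma^2\|x\|_2^2/m$. Return $Y=\sqrt{Q_+}$. If $x=0$ then $Y=0$. Otherwise, with probability at least $0.95$,
$$|Y-\|x\|_2|\le\frac{|Q-\|x\|_2^2|}{\|x\|_2}\le\frac{C\sigma}{\sqrt m}=\frac{C\nu}{m}.$$
Taking $m=O(1/\varepsilon)$ completes the proof. $\square$

## 8 Positive semi-definite matrices

For $A\succeq0$ we can measure the relative error $\|A_d-d\|_2/\|A_d\|_2$, which is the quantity Diag++ is designed to control. We use two known facts about a positive semi-definite matrix $B$ and an integer $k\ge2$.

First, its best rank-$k$ approximation $B_k$ satisfies $\|B-B_k\|_F^2\le\mathrm{tr}(B)^2/k$ [18, Lemma 3]. Second, let $Q$ be an orthonormal basis for the range of $B\Omega$, where $\Omega$ is Gaussian with $2k+1$ columns. Then $\mathbb E\|B(I-QQ^T)\|_F^2\le2\|B-B_k\|_F^2$ [13, Theorem 10.5 and its proof].

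**Theorem 4.** *For $A\succeq0$ and any $d$, there is an adaptive universal $(\varepsilon,\delta)$-approximator at scale $\|A_d\|_2$ which makes $O(\log^7n\,\log(1/\delta)/\varepsilon)$ queries.*

*Proof.* Let $U_0=\{1,\dots,n\}$ and $k=\lceil C\sqrt\Lambda/\varepsilon\rceil$. While $U_j$ is non-empty, write $n_j=|U_j|$ and proceed as follows.

1. Let $B$ be the principal submatrix of $A$ on $U_j$. Compute $Q$ as above, and then $BQ$. The diagonal of $BQQ^T$ is now known, and a product with $R_j=B(I-QQ^T)$ costs one query.
2. Estimate all the squared row norms of $R_j$ using $O(\Lambda)$ Gaussian queries. By chi-squared concentration, all the estimates are correct to a factor of two, except with probability $1/(100\Lambda)$.
3. Let $V_j$ contain the $\lceil n_j/2\rceil$ rows with the smallest estimates, and put $U_{j+1}=U_j\setminus V_j$.
4. Apply Theorem 1 to the principal submatrix of $R_j$ on $V_j$, with accuracy $k^{-1/2}$ and failure probability $1/(100\Lambda)$. Use the candidate $d-\mathrm{diag}(BQQ^T)$, restricted to $V_j$. Its error vector is the restriction of $x$ to $V_j$.

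There are at most $\Lambda$ stages. Let $y$ be the concatenation of their outputs. The total cost is $O(\Lambda\cdot k\Lambda^5\log\Lambda)=O(\Lambda^7/\varepsilon)$.

When step 2 succeeds, every row in $V_j$ has squared norm at most $r_j^2=8\|R_j\|_F^2/n_j$. Since $\mathrm{tr}(B)\le T_{n_j}(A_d)$ and $n_{j+1}=\lfloor n_j/2\rfloor$, the two facts above give
$$\mathbb E\sum_jr_j^2\le\frac{16}k\sum_j\frac{T_{n_j}(A_d)^2}{n_j}\le\frac{32}k\sum_{h=1}^n\Big(\frac{T_h(A_d)}h\Big)^2\le\frac{128}k\|A_d\|_2^2 .$$
The middle inequality holds because $T_h(A_d)/h$ is non-increasing in $h$. The last is Hardy's inequality.

An admissible function remains admissible as a function of one block of coordinates when the others are fixed. Replacing one block at a time and using Markov's inequality, we obtain, with probability at least $0.9$,
$$\mathrm{dist}(y,x)\le\sum_j\frac{r_j}{\sqrt k}\le\Big(\frac\Lambda k\sum_jr_j^2\Big)^{1/2}=O\Big(\frac{\sqrt\Lambda}{k}\Big)\|A_d\|_2 .$$
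The choice of $k$ makes this at most $\varepsilon\|A_d\|_2$. $\square$

## 9 Lower bounds

The algorithms in this section may be adaptive and randomised, and make at most $s$ queries. The *transcript* consists of the random seed, the queries and the answers. We write $P$ for the orthogonal projector onto the span of the queries made so far, so that $\sum_iP_{ii}\le s$.

### 9.1 Gaussian inputs

Let $W=W(g)$ be a matrix depending linearly on a standard Gaussian vector $g$, and let $X$ be a fixed matrix. After $t$ queries, call $z$ a *mimic* of $X$ if $W(z)P=XP$. When a mimic exists, let $z_t$ be the shortest one.

**Lemma 3.** *On the event that $z_t$ exists, the law of the first $t$ queries and answers for input $W+X$ has density*
$$\exp\big(z_t^Tg-\tfrac12\|z_t\|_2^2\big)$$
*with respect to their law for input $W$. Under the latter law, the increments of $z_t^Tg$ are conditionally centred Gaussian, with variances $\|z_t\|_2^2-\|z_{t-1}\|_2^2$ that are known before the $t$th answer.*

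*Proof.* For input $W$, the answers are equivalent to the projection of $g$ onto a subspace $\mathcal V_t$ determined by the queries. The shortest mimic lies in $\mathcal V_t$, and its projection onto $\mathcal V_{t-1}$ is $z_{t-1}$. Given the past, the new observation is a standard Gaussian vector on $\mathcal V_t\cap\mathcal V_{t-1}^\perp$. For input $W+X$, it is shifted by $z_t-z_{t-1}$. Multiplying the conditional densities gives the formula. $\square$

Suppose that $W$ has zero diagonal and independent $N(0,1)$ off-diagonal entries. If $P_{ii}<1$, the shortest mimic of $e_ie_i^T$ is supported in row $i$, where it equals $e_i-(I-P)e_i/(1-P_{ii})$. Its squared length is
$$\frac{P_{ii}}{1-P_{ii}}.\tag{9}$$

We first record the cost of finding the diagonal itself. Bounds of this type are known [1], and we include a short proof of the form we need.

**Lemma 4.** *Let $n$ be large and $1\le s\le n/4$. For every algorithm there is a matrix $A$ on which its output $D$ satisfies $\|D-A_d\|_2\ge c\rho\sqrt{n/s}>0$ with probability at least $2/3$.*

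*Proof.* Add to $W$ a diagonal of independent $N(0,n/s)$ entries. Given the transcript, these entries are independent Gaussians, and by (9) their variances are $(s/n+P_{ii}/(1-P_{ii}))^{-1}$. At least $n/2$ indices have $P_{ii}\le2s/n$, and hence variance at least $n/(5s)$. Independently, each of them is missed by half a standard deviation with probability at least $0.6$. So with high probability $\|D-A_d\|_2^2\ge cn^2/s$, while $\rho\le2\sqrt n$. $\square$

### 9.2 The logarithm is necessary

**Theorem 5.** *Let $n$ be large and $\varepsilon\le1/6$. Suppose that, for all $A\in\mathbb R^{n\times n}$ with $\|A\|_2\le1$, an algorithm using products $Av$ distinguishes $A_d=0$ from $\|A_d\|_2\ge\varepsilon$ with probability at least $2/3$. Then*
$$s\ge c\min\Big\{n,\ \frac{\log(2+n\varepsilon^2)}{\varepsilon^2}\Big\}.$$

*Proof.*

**Step 1: Alternatives at many scales.** Let $W$ be as in (9), and put $\alpha=6\varepsilon$. For each power of two $p\in[400/n,\,1/(500s)]$, set $\mu=\alpha/\sqrt p$. Let $X_p$ be diagonal, with independent entries equal to $\mu$ with probability $p$ and to zero otherwise.

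With probability at least $0.99$ we have $\|W\|_2\le3\sqrt n$, and with probability at least $0.99$ the matrix $X_p$ has at least $pn/2$ non-zero entries. On these events, $W/(4\sqrt n)$ and $(W+X_p)/(4\sqrt n)$ are valid inputs of the two kinds. Let $\mathbb P_0$ and $\mathbb P_p$ be their transcript laws. The event $\mathcal E$ that the algorithm answers "zero" therefore satisfies
$$\mathbb P_0(\mathcal E)-\mathbb P_p(\mathcal E)\ge0.3\qquad\text{for every such }p.\tag{10}$$
All expectations below are under $\mathbb P_0$.

**Step 2: The likelihood ratio.** For each $i$, follow the martingale of Lemma 3 for $X=e_ie_i^T$. Stop it just before the first query that makes $P_{ii}>1/2$, or at the end if there is no such query. Inserting Brownian bridges, write its final value as $\beta_i(V_i)$, where $\beta_i$ is a Brownian motion and $V_i$ is a stopping time. By (9), $V_i\le1$ and $\sum_iV_i\le2s$. None of these objects depends on $p$.

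Put
$$Z_i=\exp\big(\mu\beta_i(V_i)-\tfrac12\mu^2V_i\big),\qquad\beta_i^*=\max_{r\le V_i}|\beta_i(r)| .$$
Let $Z_i'=Z_i$ if the final value of $P_{ii}$ is at most $1/2$, and $Z_i'=0$ otherwise. The second case occurs for at most $2s$ indices.

Mimics in different rows are orthogonal. Applying Lemma 3 to each possible support of $X_p$, and discarding transcripts in which some index of that support has $P_{ii}>1/2$, gives
$$\mathbb P_p(\mathcal A)\ge\mathbb E[\mathcal L1_{\mathcal A}]\ \text{ for every event }\mathcal A,\qquad\mathcal L=\prod_i(1-p+pZ_i').$$
In particular $\mathbb E\mathcal L\le1$, and (10) gives $\mathbb E(1-\mathcal L)_+\ge0.3$. Since $z-1-\ln z\ge\frac12(1-z)_+^2$, it follows that
$$-\mathbb E\ln\mathcal L\ge0.045.\tag{11}$$

**Step 3: One scale.** Let $\bar Z_i=\min\{Z_i,2\}$. We use $-\ln(1+z)\le-z+z^2$ for $z\ge-1/2$, and $\ln\frac{1+p}{1-p}\le3p$ for the indices with $Z_i'=0$. These give
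$$-\ln\mathcal L\le6ps+p\sum_i(1-\bar Z_i)+p^2\sum_i(\bar Z_i-1)^2 .$$

Since $\mathbb EZ_i=1$ and $(\bar Z_i-1)^2\le4(Z_i-1-\ln Z_i)$, we have $\mathbb E(\bar Z_i-1)^2\le2\mu^2\mathbb EV_i$. The last term therefore has mean at most $4p^2\mu^2s\le4ps$.

For the middle term, stop the continuous exponential martingale when it first reaches $2$. Optional stopping gives
$$\mathbb E(1-\bar Z_i)=\mathbb E(Z_i-2)_+\le2\Pr(\mu\beta_i^*\ge\ln2).$$
As $10ps\le0.02$, inequality (11) implies
$$0.025\le2\sum_ip\,\Pr\Big(p\le\frac{\alpha^2(\beta_i^*)^2}{\ln^22}\Big).\tag{12}$$

**Step 4: Summing over the scales.** The powers of two not exceeding a number $b$ sum to at most $2b$. Doob's inequality gives $\sum_i\mathbb E(\beta_i^*)^2\le4\sum_i\mathbb EV_i\le8s$. There are at least $\log_2(n/s)-19$ values of $p$, so summing (12) yields
$$0.025\big(\log_2(n/s)-19\big)\le67\alpha^2s .$$
Thus either $s\ge2^{-38}n$, or $\log_2(n/s)\ge38$ and $s\ge c\,\varepsilon^{-2}\log(n/s)$. In the second case we may assume that $s\le\varepsilon^{-2}\log(2+n\varepsilon^2)$. Then $\log(n/s)\ge c\log(2+n\varepsilon^2)$, and the theorem follows. $\square$

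#### Implications

Since $\rho\le\|A\|_2$, any algorithm with the guarantee of Theorem 1 or Theorem 2 distinguishes $x=0$ from $\|x\|_2\ge3\varepsilon$ on these inputs. This gives the first two lower bounds in Table 1. In particular, the cheaper of Theorem 2 and reading all $n$ entries is optimal up to a constant factor when $\varepsilon\le\min\{1/18,(\log\log n)^{-1/2}\}$.

The factor $\log n$ in the normwise estimation bound of [4] turned out to be removable [9]. For measuring the error at scale $\rho$, a logarithm of the dimension is unavoidable.

### 9.3 Symmetric matrices

The inputs in Theorem 5 are not symmetric. The next result shows that positive semi-definiteness does not improve the powers of $\varepsilon$.

**Theorem 6.** *Let $\varepsilon\le c$. Even on positive semi-definite matrices, a 2-norm $(\varepsilon,1/3)$-approximator needs $\Omega(\min\{n,\varepsilon^{-2}\})$ queries at scale $\rho$. It needs $\Omega(\min\{n,\varepsilon^{-1}\})$ queries at each of the scales $\nu$ and $\|A_d\|_2$.*

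*Proof.* Let $W$ be $N\times N$ and symmetric, with zero diagonal and independent $N(0,1)$ entries above the diagonal. Call an index $i$ *hidden* if $e_ie_i^T$ has a mimic of length at most $1$.

**Step 1: All but $8s$ indices are hidden.** Put $P'=I-P$ and $\Gamma=P'\odot P'$. For every vector $h$,
$$h^T\Gamma h=\|P'\mathrm{diag}(h)P'\|_F^2 .$$
Hence $0\preceq\Gamma\preceq I$. Also $\mathrm{tr}(I-\Gamma)\le2s$. The matrix $P'\mathrm{diag}(h)P'$ differs from $\mathrm{diag}(h)$ by a matrix of rank at most $2s$, so the Eckart–Young theorem gives
$$\sum_i\min\{1,h_i^2\}\le2s+h^T\Gamma h .$$

Take $h\sim N(0,\Sigma)$, where $\Sigma=(\Gamma+\eta I)^{-1}(I-\Gamma)$ and $\eta>0$. Then $\mathbb E\,h^T\Gamma h\le2s$. For $\xi\sim N(0,1)$ we have $\mathbb E\min\{1,\xi^2\}\ge1/2$, and it follows that $\sum_i\min\{1,\Sigma_{ii}\}\le8s$.

Now let $\eta\downarrow0$. For all but $8s$ indices, $e_i$ lies in the range of $\Gamma$ and $e_i^T\Gamma^\dagger e_i\le2$. For such an index, the matrix $B=P'\mathrm{diag}(\Gamma^\dagger e_i)P'$ has diagonal $e_i$, and satisfies $BP=0$ and $\|B\|_F^2\le2$. Thus $e_ie_i^T-B$ is symmetric, has zero diagonal and Frobenius norm at most $1$, and agrees with $e_ie_i^T$ on the queries. It provides the required mimic.

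**Step 2: One altered entry.** Compare the inputs $W$ and $W+\frac1{10}e_ie_i^T$. Stop the algorithm just before any query after which $i$ would no longer be hidden. By Lemma 3, the stopped transcripts have Kullback–Leibler divergence at most $1/200$. By Pinsker's inequality, their total variation distance is at most $0.05$.

For uniformly random $i$ and input $W$, the algorithm is stopped with probability at most $8s/N$. So if $s\le N/80$, its probabilities of any given answer on the two inputs differ by at most $0.15$.

**Step 3: The three scales.** Add $3\sqrt N\,I$ to both inputs, take $d=3\sqrt N(1,\dots,1)^T$, and pad with zeros to dimension $n$. For large $N$, with probability at least $0.99$, the matrices are positive semi-definite and
$$\rho\le3\sqrt N,\qquad\nu\le3N,\qquad\|A_d\|_2\le4N.$$
The error $\|x\|_2$ is $0$ for one input and $1/10$ for the other.

Choose $N=\min\{n,\lfloor c/\varepsilon^2\rfloor\}$ at scale $\rho$, and $N=\min\{n,\lfloor c/\varepsilon\rfloor\}$ at the other two scales. An approximator then separates the two inputs with advantage at least $0.3$, so $s>N/80$. For bounded $N$, the claim reduces to the need for at least one query. $\square$

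## 10 Conclusion

### 10.1 Summary

On the first question of Section 2, every convex, permutation-invariant, 1-Lipschitz function of the error can be found to within $\varepsilon\rho$ from one set of $O(\log^5n/\varepsilon^2)$ non-adaptive queries. Finding the error vector to that accuracy takes $\Omega(n)$ queries.

On the second, the cost grows as $1/\varepsilon^2$ at scale $\rho$, where general matrices also force a logarithm of the dimension. It is $\Theta(\min\{n,1/\varepsilon\})$ for the 2-norm at scale $\nu$. For the relative error of a positive semi-definite matrix, it is $\min\{n,1/\varepsilon\}$ up to powers of $\log n$.

### 10.2 Future Work

1. The powers of $\log n$ in Theorems 1 and 4 do not match the lower bounds. What are the correct powers?
2. Does Theorem 5 hold for symmetric matrices, or when products with $A^T$ are allowed? Can the relative slack and the additive term in Theorem 2 be removed?
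3. Our constants are not optimised, and we have reported no experiments. The practical value of restricting queries to random principal submatrices remains to be tested.
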